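\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Mixing of Langevin Dynamics for Matrix Factorization at Every Rank and Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Langevin dynamics for the density proportional to $\exp(-\frac\beta4\|XX^T-Y\|_F^2)$ on $X\in\R^{d\times k}$. This is the posterior of a rank-$k$ matrix observed in Gaussian noise. Moitra and Risteski proved polynomial mixing near a component of the set of minimizers, assuming a planted signal, a very low temperature and a start close to that component. We remove all three assumptions.

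First, we prove that for every symmetric $Y$, every rank $k$, every $\beta>0$ and every initialization, the law of $X_tX_t^T$ is within total variation distance $6k\,e^{-t/(6R)}$ of equilibrium, where $R=\max\{\lambda_{\max}(Y),0\}+\sqrt{d/\beta}$. No eigengap or condition number appears. The rate does not deteriorate as $\beta\to\infty$, and in that limit it is optimal in the worst case up to an absolute constant. The proof is an exact reduction to a diffusion on a circle, whose drift may be arbitrarily large but preserves the $H^{1/2}$ seminorm.

Next, we show that the factor $X$ satisfies a Poincar\'e inequality with constant $O(R)$ once the sign of one column is ignored. Without this proviso the constant can be exponential in $\beta$.

Finally, we deduce that noisy gradient descent started at zero samples the posterior in polynomial time. For the real matrix Bingham distribution of any rank, this yields a polynomial-time sampler and a Poincar\'e inequality on the Grassmannian with an absolute constant.
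\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
Fitting a matrix by a product of thin factors is a basic step in principal component analysis, collaborative filtering \cite{SM08} and the theory of shallow neural networks \cite{BH89,MTM24}. As an optimization problem it is well understood. The squared loss is not convex, but its local minima are global and its saddle points are strict \cite{GJZ17}.

Bayesian inference and differential privacy ask for a sample from the Gibbs measure of the loss, and here much less is known. Langevin dynamics, which is gradient descent with added Gaussian noise, is the standard method. The absence of spurious minima does not imply that it mixes quickly. When the noise is comparable to the signal, the Gibbs measure lives far from the minimizers, and bottlenecks can come from entropy as well as from energy. In this paper we show that for a fully observed matrix the product of the factors meets no bottleneck, whatever the data, the rank and the temperature.

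\subsection{Model, Contributions, and Comparison with Prior Work}
\paragraph{Model.} Fix integers $d,k\geqslant1$, a symmetric matrix $Y\in\R^{d\times d}$ and an inverse temperature $\beta>0$. For $X\in\R^{d\times k}$ let
\begin{equation}\label{eq:gibbs}
U(X)\triangleq\frac\beta4\|XX^T-Y\|_F^2,\qquad \mu(dX)\propto e^{-U(X)}\,dX.
\end{equation}
The \emph{Langevin dynamics} for $\mu$ is
\begin{equation}\label{eq:langevin}
dX_t=\beta(Y-X_tX_t^T)X_t\,dt+\sqrt2\,dB_t,
\end{equation}
where $B$ is a standard Brownian motion in $\R^{d\times k}$. Our bounds are stated in terms of
\begin{equation}\label{eq:R}
y\triangleq\max\{\lambda_{\max}(Y),0\},\qquad R\triangleq y+\sqrt{d/\beta}.
\end{equation}

Since $Y$ is arbitrary, \eqref{eq:gibbs} contains the following models.
\begin{itemize}
\item \emph{Bayesian matrix denoising.} Let $X^*$ have i.i.d.\ $N(0,1/\lambda)$ entries. We observe $Y_{\rm obs}=X^*(X^*)^T+\Xi$, where the symmetric noise has density proportional to $\exp(-\beta\|\Xi\|_F^2/4)$. The posterior of $X^*$ is $\mu$ with $Y=Y_{\rm obs}-(\lambda/\beta)I_d$.
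\item \emph{Balanced rectangular factorization.} For a rectangular matrix $D$, the potential
\[
\beta\|X_1X_2^T-D\|_F^2+\frac\beta4\|X_1^TX_1-X_2^TX_2\|_F^2
\]
equals $U(X)$ up to a constant, with $X=\binom{X_1}{X_2}$ and $Y=2\left(\begin{smallmatrix}0&D\\D^T&0\end{smallmatrix}\right)$.
\item \emph{Centered quadratic networks.} Consider the network $\xi\mapsto\|X^T\xi\|_2^2-\|X\|_F^2$ of width $k$, with input $\xi\sim N(0,I_d)$. Its population squared risk against a teacher $X^*$ of any width is $2\|XX^T-X^*(X^*)^T\|_F^2$.
\end{itemize}
The problem we address is whether \eqref{eq:langevin} samples $XX^T$ in polynomial time for all $Y$, $k$ and $\beta$, without a warm start. Convexity in $XX^T$ is of no direct help when $k<d$, because the matrices of rank at most $k$ do not form a convex set.

\paragraph{Contributions.} Theorem~\ref{thm:main} answers this question positively. From any initialization, $X_tX_t^T$ is within total variation distance $\epsilon$ of equilibrium at time $6R\log(6k/\epsilon)$. Theorem~\ref{thm:gap} gives the corresponding spectral gap and shows that the time scale $R$ cannot be improved at low temperature.

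We then turn to the factor $X$. Theorem~\ref{thm:factor} shows that all observables that ignore the sign of one column relax in time $O(R)$. The orientation of $X$ can take exponentially long to relax. This is harmless for sampling, since a symmetric initialization has the correct law of the orientation from the start. Accordingly, Theorem~\ref{thm:ula} shows that the discretized dynamics started at zero samples $\mu$ itself in polynomial time. Theorem~\ref{thm:bingham} transfers the results to factors with orthonormal columns.

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item We rotate the columns of $X_t$ continuously, which leaves $X_tX_t^T$ unchanged, so that the first $k-1$ columns evolve autonomously. Given their path, the last column follows the rank-one dynamics for a time-dependent data matrix.
\item We realize the rank-one dynamics as a point on a randomly moving ellipse. Any two starting points can be put on the same ellipse. Given the path of the ellipse, the angle of the point is a diffusion on a circle.
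\item The drift of this diffusion is an infinitesimal M\"obius transformation. Hence it preserves the $H^{1/2}$ seminorm, which the noise dissipates. The angle therefore forgets its starting point at a rate that does not depend on the drift.
\end{enumerate}

\paragraph{Comparison with \cite{MR20} and \cite{GLLR21}.} Moitra and Risteski \cite[Theorem~5]{MR20} analyze \eqref{eq:langevin} when $Y$ is a planted matrix $X^*(X^*)^T$ of rank exactly $k$ plus Gaussian noise. Let $\sigma$ be the least singular value of $X^*$ and $\kappa$ its condition number. They assume
\[
\beta\gtrsim k^8\kappa^8\sigma^{-6}\bigl(d\log d\log(1/\epsilon)\bigr)^3,
\]
and they start in a small neighborhood of one of the two components of the set of minimizers. They prove convergence to the restriction of $\mu$ to that side, with a prefactor depending on the initial $\chi^2$ divergence. They leave open whether the dynamics finds such a neighborhood by itself. Theorem~\ref{thm:main} is global and has no hypothesis on $Y$, $k$ or $\beta$. In particular it covers a misspecified rank, repeated eigenvalues, and the regime of rank proportional to $d$ at constant signal-to-noise ratio \cite{MKMZ22}. On the other hand, \cite{MR20} also treats matrix sensing and completion, which we do not. Some restriction on the observations is unavoidable, since low-rank approximation with an arbitrary pattern of missing entries is NP-hard \cite{GG11}.

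Ge, Lee, Lu and Risteski \cite{GLLR21} handle all temperatures in rank one. They sample the Bingham distribution on the sphere by rejection from a polynomial proposal, and apply this to a rank-one posterior. They note that Markov chains were not known to mix rapidly even in that case. Our result concerns the Langevin dynamics itself and holds at every rank. To our knowledge, no polynomial-time sampler of any kind was available for \eqref{eq:gibbs} with general $Y$, $\beta$ and $k<d$.

\paragraph{Further relevant prior work.} General bounds for non-convex Langevin dynamics are exponential in the inverse temperature and the dimension \cite{RRT17}. Polynomial bounds follow from strict-saddle assumptions when the temperature is low enough \cite{LE23}. For wide networks, Chewi, Nitanda and Zhang \cite{CNZ24} prove a log-Sobolev inequality that is uniform in the width, with a constant exponential in the strength of the interaction. Tiwary, Jhajharia and Banerjee \cite{TJB26} obtain log-Sobolev constants close to that of the prior for two-layer networks with bounded activations, once the width is much larger than the square of the sample size. These results do not apply to a thin factor at an arbitrary temperature.

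The matrix Bingham distribution is the exponential mechanism for private principal component analysis. Chaudhuri, Sarwate and Sinha \cite{CSS13} sample it with the Gibbs sampler of Hoff \cite{Hof09}, without a mixing guarantee. Kapralov and Talwar \cite{KT13} use a different mechanism, which draws one direction at a time. Over the complex numbers, Leake, McSwiggen and Vishnoi \cite{LMV21} sample such densities on all unitary orbits, by mapping them to log-concave densities on a Gelfand--Tsetlin polytope. Over the reals the corresponding density is not log-concave.

Several of our ingredients are classical in other settings. The triangular form in step 1 is the deflation used in the online PCA rules of Oja and Karhunen \cite{OK85} and Sanger \cite{San89}. Changing one column at a time is in the spirit of path coupling \cite{BD97}. Step 2 uses a skew-product decomposition \cite{PR88}. Conditioning on the neighboring ranks $k-1$ and $k+1$ to obtain a circle also appears in the study of Lyapunov exponents of random matrix products \cite{Les21}. The M\"obius invariance of the $H^{1/2}$ seminorm goes back to Douglas \cite{Dou31}.

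\paragraph{Paper organization.} Section~\ref{sec:mixing} states the mixing bounds, and Section~\ref{sec:sampling} their algorithmic consequences. Section~\ref{sec:aux} formulates the three steps above as lemmas. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.} We write $\ip{A}{A'}=\tr(A^TA')$, and $\|A\|_F$ and $\|A\|_2$ for the Frobenius and spectral norms. The groups $O(k)$ and $SO(k)$ are the orthogonal and special orthogonal groups. A function or a law on $\R^{d\times k}$ is \emph{invariant} if it is unchanged by $X\mapsto XQ$ for every $Q\in O(k)$. For random variables, $\TV(\cdot,\cdot)\in[0,1]$ is the total variation distance between their laws. The symbol $X_\infty$ denotes a sample from $\mu$. We set $\cE(g)\triangleq\E_\mu\|\nabla g\|_F^2$ and $\osc f\triangleq\sup f-\inf f$. We often use that $\beta R^2\geqslant\beta y^2+d\geqslant1$.

\section{Main Results}
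\subsection{Mixing of the Langevin Dynamics}\label{sec:mixing}
\subsubsection*{Convergence from an Arbitrary Initialization}
We begin with the main theorem.
\begin{theorem}\label{thm:main}
Let $d,k\geqslant1$, $\beta>0$ and the symmetric matrix $Y$ be arbitrary. Let $X_t$ solve \eqref{eq:langevin} with any initial law.
\begin{itemize}
\item[(a)] For every $t\geqslant0$,
\[
\TV\bigl(X_tX_t^T,\,X_\infty X_\infty^T\bigr)\leqslant6k\exp\Bigl(-\frac{t}{6R}\Bigr).
\]
\item[(b)] If the law of $X_0$ is invariant, then the same bound holds for $\TV(X_t,X_\infty)$.
\end{itemize}
\end{theorem}
See Section~\ref{pf:main} for the proof. Part (a) includes a start at an exact saddle point or arbitrarily far from the origin. Part (b) includes $X_0=0$ and i.i.d.\ centered Gaussian entries of any variance. If $\|Y\|_2=O(1)$ and $\beta=\Omega(d)$, the mixing time is $O(\log(k+1))$ in every dimension.

\subsubsection*{The Spectral Gap and Its Tightness}
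The next theorem identifies the worst-case relaxation time at low temperature up to an absolute constant.
\begin{theorem}\label{thm:gap}
Let $C_{\rm inv}$ be the least constant such that $\Var_\mu(g)\leqslant C_{\rm inv}\,\cE(g)$ for all invariant bounded Lipschitz functions $g$.
\begin{itemize}
\item[(a)] For all $d,k,\beta$ and $Y$, we have $C_{\rm inv}\leqslant6R$.
\item[(b)] For all $1\leqslant k<d$ and $y>0$, there is a matrix $Y$ with $\lambda_{\max}(Y)=y$ such that $\liminf_{\beta\to\infty}C_{\rm inv}/R\geqslant1/16$.
\end{itemize}
\end{theorem}
This is proved in Section~\ref{pf:gap}. In the example for part (b), the eigenvalues of $Y$ in positions $k$ and $k+1$ coincide. The dynamics then has to diffuse around a circle of minimizers.

\subsubsection*{Relaxation of the Factor}
We now allow observables that are not invariant. Let $F\triangleq\diag(1,\dots,1,-1)\in\R^{k\times k}$.
\begin{theorem}\label{thm:factor}
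The following hold.
\begin{itemize}
\item[(a)] For all $d,k,\beta$ and $Y$, every bounded Lipschitz $g$ with $g(XF)=g(X)$ satisfies
\[
\Var_\mu(g)\leqslant46R\,\cE(g).
\]
\item[(b)] Let $Y=X^*(X^*)^T$, where $X^*\in\R^{d\times k}$ has rank $k$ and least singular value $\sigma$. There are a bounded Lipschitz function $g$ and a constant $C$, both independent of $\beta$, such that for all large $\beta$,
\[
\Var_\mu(g)\geqslant\tfrac12\qquad\text{and}\qquad\cE(g)\leqslant Ce^{-\beta\sigma^4/16}.
\]
\end{itemize}
\end{theorem}
The proof is in Section~\ref{pf:factor}. Part (b) quantifies the slow passage between the two components of minimizers, which was pointed out in \cite{MR20}. We prove it with the energy barrier argument for rank-deficient matrices of Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ19}. It explains why Theorem~\ref{thm:main}(b) needs a hypothesis on the initial law.

\subsection{Sampling in Polynomial Time}\label{sec:sampling}
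Running times below count real arithmetic operations and standard Gaussian samples. We have not optimized the polynomials.

\subsubsection*{Noisy Gradient Descent}
For a step size $\eta>0$, consider the iteration
\begin{equation}\label{eq:ula}
\widehat X_0=0,\qquad \widehat X_{j+1}=\widehat X_j+\eta\beta(Y-\widehat X_j\widehat X_j^T)\widehat X_j+\sqrt{2\eta}\,\Xi_j,
\end{equation}
where the $\Xi_j\in\R^{d\times k}$ are independent with i.i.d.\ standard normal entries.
\begin{theorem}\label{thm:ula}
For all $d,k,\beta,Y$ and $\epsilon\in(0,1)$, there are an explicit step size $\eta$ and an explicit number of steps $n\leqslant{\rm poly}(d,k,\beta\|Y\|_2^2,1/\epsilon)$ such that $\TV(\widehat X_n,X_\infty)\leqslant\epsilon$.
\end{theorem}
Section~\ref{pf:ula} contains the proof and the values of $\eta$ and $n$. The algorithm uses no spectral initialization, tempering or projection.

\subsubsection*{Factors with Orthonormal Columns}
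Let $k\leqslant d$, and let ${\rm St}(d,k)=\{Q\in\R^{d\times k}:Q^TQ=I_k\}$ carry the metric induced by the Frobenius norm. For a symmetric $A\in\R^{d\times d}$, the \emph{matrix Bingham distribution} $\nu_A$ has density proportional to $\exp(\tr(Q^TAQ))$ with respect to the uniform measure on ${\rm St}(d,k)$.
\begin{theorem}\label{thm:bingham}
Let $1\leqslant k\leqslant d$ and let $A$ be any symmetric matrix.
\begin{itemize}
\item[(a)] Every smooth invariant function $f$ on ${\rm St}(d,k)$ satisfies $\Var_{\nu_A}(f)\leqslant6\,\E_{\nu_A}\|\nabla f\|_F^2$.
\item[(b)] For every $\epsilon\in(0,1)$ there are $\beta$, $\eta$ and $n\leqslant{\rm poly}(d,\|A\|_F,1/\epsilon)$ with the following property. If \eqref{eq:ula} is run with $Y=I_d+2A/\beta$, then the law of the polar factor $\widehat X_n(\widehat X_n^T\widehat X_n)^{-1/2}$ is within total variation distance $\epsilon$ of $\nu_A$.
\end{itemize}
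\end{theorem}
We prove this in Section~\ref{pf:bingham}. Invariant functions on ${\rm St}(d,k)$ are functions of the column span. Thus part (a) is a Poincar\'e inequality on the real Grassmannian whose constant depends on none of $d$, $k$ and $A$.

\section{Auxiliary Results}\label{sec:aux}
The results of Sections~\ref{sec:deflation}--\ref{sec:circle} are proved in Section~\ref{pf:aux}.

\subsection{Decoupling the Last Column}\label{sec:deflation}
In \eqref{eq:langevin} every column acts on every other one. As far as $XX^T$ is concerned, the interaction with the last column can be made one-sided.
\begin{lemma}\label{lem:deflation}
Write $X_0=[V_0,z_0]$ with $V_0\in\R^{d\times(k-1)}$ and $z_0\in\R^d$. Let $B'$ and $B''$ be independent standard Brownian motions, and let
\begin{align}
dV_t&=\beta(Y-V_tV_t^T)V_t\,dt+\sqrt2\,dB'_t,\label{eq:V}\\
dz_t&=\beta(Y-2V_tV_t^T-z_tz_t^T)z_t\,dt+\sqrt2\,dB''_t.\label{eq:z}
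\end{align}
Then $V_tV_t^T+z_tz_t^T$ has the same law as $X_tX_t^T$, where $X_t$ solves \eqref{eq:langevin}.
\end{lemma}
For $k=1$ the matrix $V$ is empty. In general, conditioning on $V$ leads to the equation
\begin{equation}\label{eq:rankone}
dz_t=\beta(Y_t-z_tz_t^T)z_t\,dt+\sqrt2\,dB''_t.
\end{equation}
In the rest of this section, $(Y_t)_{t\geqslant0}$ is a deterministic continuous path of symmetric matrices with $Y_t\preceq yI_d$. Our bounds do not depend on how negative $Y_t$ is or on how fast it varies.

\subsection{A Moving Ellipse}\label{sec:ellipse}
Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $e(\theta)=(\cos\theta,\sin\theta)^T$. A matrix $Z\in\R^{d\times2}\setminus\{0\}$ defines the ellipse $\theta\mapsto Ze(\theta)$, which may be degenerate. Put
\[
T\triangleq\|Z\|_F^2,\qquad N\triangleq ZJ/\sqrt T.
\]
Then $\|N\|_F=1$ and $\ip{N}{Z}=0$. The matrix $N$ is the direction that only shifts the parameter $\theta$. We let $Z$ follow the rank-two dynamics with the noise in that direction removed, and with a correction $Z/T$ to the drift:
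\begin{equation}\label{eq:Z}
dZ_t=\Bigl(\beta(Y_t-Z_tZ_t^T)Z_t+\frac{Z_t}{T_t}\Bigr)dt+\sqrt2\,\bigl(dW_t-N_t\ip{N_t}{dW_t}\bigr).
\end{equation}
Here $W$ is a standard Brownian motion in $\R^{d\times2}$. The removed noise is given to the angle. With a scalar Brownian motion $b$ independent of $W$, let
\begin{equation}\label{eq:theta}
d\theta_t=\beta\ip{Z_tJe(\theta_t)}{Z_te(\theta_t)}\,dt+\sqrt{2/T_t}\,db_t.
\end{equation}

The first lemma says that the ellipse stays small enough for the angle to receive a steady amount of noise.
\begin{lemma}\label{lem:clock}
For every $Z_0\neq0$, equation \eqref{eq:Z} has a unique strong solution for all $t\geqslant0$, which never hits zero. Moreover, $\tau_t\triangleq\int_0^t4T_s^{-1}ds$ satisfies
\[
\E\,e^{-\tau_t}\leqslant\tfrac32\,e^{-t/(6R)}.
\]
\end{lemma}
The second identifies the motion of the point.
\begin{lemma}\label{lem:ellipse}
For every $\theta_0$, the process $Z_te(\theta_t)$ has the law of the solution of \eqref{eq:rankone} started at $Z_0e(\theta_0)$.
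\end{lemma}

\subsection{Diffusions on the Circle}\label{sec:circle}
The following estimate is uniform in the drift. This uniformity is what keeps the rate in Theorem~\ref{thm:main} from deteriorating as $\beta$ grows.
\begin{lemma}\label{lem:circle}
Let $\alpha:[0,\tau]\to\mathbb C$ be deterministic and continuous. Let $\psi$ and $\psi'$ be solutions on $\R/2\pi\mathbb Z$, from any two starting points, of
\[
d\psi_s=\bigl(\alpha_se^{i\psi_s}+\bar\alpha_se^{-i\psi_s}\bigr)ds+\sqrt2\,db_s.
\]
Then $\TV(\psi_\tau,\psi'_\tau)\leqslant4e^{-\tau}$.
\end{lemma}
Together, Lemmas~\ref{lem:clock}--\ref{lem:circle} settle the rank-one case with time-dependent data.
\begin{proposition}\label{prop:rankone}
Let $z_t$ and $z'_t$ solve \eqref{eq:rankone} from any two starting points in $\R^d$. Then
\[
\TV\bigl(z_tz_t^T,\,z'_t(z'_t)^T\bigr)\leqslant6e^{-t/(6R)}.
\]
\end{proposition}

\subsection{Standard Facts on Diffusions}
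We use three known results. The first is Khasminskii's test.
\begin{theorem}[{see \cite[Chapter~3]{Kha12}}]\label{thm:khas}
Consider a stochastic differential equation on an open subset of a Euclidean space. Assume its coefficients are continuous, and locally Lipschitz in space locally uniformly in time. Let $\mathcal L_t$ be its generator. Suppose there is a $C^2$ function $\Phi\geqslant0$ with compact sublevel sets such that, on each bounded time interval, $\mathcal L_t\Phi\leqslant C\Phi$ for some $C$. Then there is a unique strong solution, it stays in the open set for all time, and uniqueness in law holds.
\end{theorem}
With $\Phi=1+\|\cdot\|_F^2$, this applies to \eqref{eq:langevin}, to the system \eqref{eq:V}--\eqref{eq:z}, and to \eqref{eq:rankone}.
\begin{theorem}[{see \cite[Chapters~1 and~3]{BGL14}}]\label{thm:rev}
The semigroup $P_t$ of \eqref{eq:langevin} preserves $\mu$ and is self-adjoint on $L^2(\mu)$. Its Dirichlet form is $\cE$, and the domain of this form contains the bounded Lipschitz functions.
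\end{theorem}
The last result is the value $k-1$ of the first nonzero eigenvalue of the Laplacian on $SO(k)$.
\begin{theorem}[{see \cite{SC94}}]\label{thm:so}
Let $k\geqslant2$, and let $E_{ab}$ denote the $k\times k$ matrix units. For a smooth function $H$ on $SO(k)$, let $\partial_{ab}H(Q)$ be the derivative of $H(Qe^{u(E_{ab}-E_{ba})})$ at $u=0$. Under the Haar probability measure,
\[
\Var(H)\leqslant\frac1{k-1}\sum_{a<b}\E(\partial_{ab}H)^2.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
We drop time subscripts in stochastic differentials when no confusion can arise.

\subsection{Proofs of Auxiliary Results}\label{pf:aux}
\subsubsection*{Proof of Lemma~\ref{lem:deflation}}
Let $\widetilde X=[V,z]$, and define the antisymmetric $k\times k$ matrix
\[
\Omega\triangleq\beta\begin{pmatrix}0&-V^Tz\\z^TV&0\end{pmatrix},\qquad\text{so that}\qquad\widetilde X\Omega=\beta\,[\,zz^TV,\;-VV^Tz\,].
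\]
Since $\widetilde X\widetilde X^T=VV^T+zz^T$, equations \eqref{eq:V} and \eqref{eq:z} read
\[
d\widetilde X=\bigl(\beta(Y-\widetilde X\widetilde X^T)\widetilde X+\widetilde X\Omega\bigr)dt+\sqrt2\,d\widetilde B,\qquad\widetilde B=[B',B''].
\]
Let $Q_t$ solve $\dot Q_t=-\Omega_tQ_t$ with $Q_0=I_k$. This process is adapted, has finite variation, and takes values in $O(k)$. Put $X=\widetilde XQ$. Then $XX^T=\widetilde X\widetilde X^T$, and
\[
dX=(d\widetilde X)Q-\widetilde X\Omega Q\,dt=\beta(Y-XX^T)X\,dt+\sqrt2\,(d\widetilde B)Q.
\]
By L\'evy's characterization, $\int(d\widetilde B)Q$ is a standard Brownian motion. Hence $X$ solves \eqref{eq:langevin}, and the lemma follows from uniqueness in law. \qed

\subsubsection*{Proof of Lemma~\ref{lem:clock}}
The noise in \eqref{eq:Z} is $\sqrt2$ times the projection of $dW$ onto the orthogonal complement of $N$. That subspace has dimension $2d-1$ and contains $Z$. In It\^o's formula for $T$, the noise therefore contributes $2(2d-1)$ to the drift, and the term $Z/T$ contributes $2$. Up to the exit time from $\R^{d\times2}\setminus\{0\}$, we get
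\[
dT=m\,dt+2\sqrt2\,\ip{Z}{dW},\qquad m\triangleq2\beta\ip{Z}{Y_tZ}-2\beta\|Z^TZ\|_F^2+4d.
\]
So a function $\varphi(T)$ has drift $m\varphi'(T)+4T\varphi''(T)$. Since $Z^TZ$ is a positive semidefinite $2\times2$ matrix with trace $T$, we have $T^2/2\leqslant\|Z^TZ\|_F^2\leqslant T^2$. Consequently,
\begin{equation}\label{eq:m}
m\leqslant2\beta yT-\beta T^2+4d\leqslant\beta y^2+4d\leqslant4\beta R^2.
\end{equation}

For existence, take $\Phi=T-\log T$. It has compact sublevel sets in $\R^{d\times2}\setminus\{0\}$ and satisfies $\Phi\geqslant\max\{1,T/2\}$. Its drift is
\[
m-\frac mT+\frac4T\leqslant4\beta R^2+2\beta\|Y_t\|_2+2\beta T-\frac{4d-4}{T}.
\]
This is at most $C\Phi$ on bounded time intervals, so Theorem~\ref{thm:khas} applies.

For the estimate on $\tau_t$, let
\[
\varphi(T)\triangleq1+\frac{cT}{T+4R},\qquad c\triangleq\frac1{2\beta R^2}\leqslant\frac12.
\]
The function $\varphi$ is concave, takes values in $[1,3/2]$, and has derivative $4cR/(T+4R)^2$. We claim that
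\begin{equation}\label{eq:lyap}
m\varphi'(T)-\frac4T\varphi(T)\leqslant-\frac{\varphi(T)}{6R}.
\end{equation}
Suppose first that $T\leqslant4R$. By \eqref{eq:m}, $m\varphi'\leqslant4\beta R^2\cdot c/(4R)=1/(2R)$. Also $4\varphi/T\geqslant\varphi/R$. The left side of \eqref{eq:lyap} is thus at most $-\varphi/(2R)$.

Suppose next that $T\geqslant4R$. Then
\[
\frac{T^2}2\geqslant2RT=2yT+2T\sqrt{d/\beta}\geqslant2yT+\frac{8d}\beta,
\]
so the first inequality in \eqref{eq:m} gives $m\leqslant-\beta T^2/2$. Since $\varphi'\geqslant cR/T^2$, we obtain
\[
m\varphi'\leqslant-\frac{\beta cR}2=-\frac1{4R}\leqslant-\frac{\varphi}{6R}.
\]
This proves \eqref{eq:lyap}.

By \eqref{eq:lyap} and $\varphi''\leqslant0$, the process $\exp(t/(6R)-\tau_t)\varphi(T_t)$ is a nonnegative local supermartingale. Its expectation is therefore at most $\varphi(T_0)\leqslant3/2$. The bound follows because $\varphi\geqslant1$. \qed

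\subsubsection*{Proof of Lemma~\ref{lem:ellipse}}
Write $e=e(\theta_t)$, $z=Ze$ and $w=ZJe$. The vectors $e$ and $Je$ form an orthonormal basis of $\R^2$, so $ZZ^T=zz^T+ww^T$. We have $e'(\theta)=Je(\theta)$ and $e''(\theta)=-e(\theta)$. The processes $Z$ and $\theta$ have zero covariation, because $W$ and $b$ are independent. It\^o's formula gives
\[
dz=(dZ)e+w\,d\theta-\frac zT\,dt.
\]
By \eqref{eq:Z} and \eqref{eq:theta}, the drift of $z$ is
\[
\beta(Y_t-zz^T-ww^T)z+\frac zT+\beta\ip{w}{z}w-\frac zT=\beta(Y_t-zz^T)z.
\]
Since $w=\sqrt T\,Ne$, the martingale part of $dz$ is $\sqrt2\,(d\widetilde W)e$, where
\[
d\widetilde W\triangleq dW-N\ip{N}{dW}+N\,db.
\]
Here the component of $dW$ along the unit vector $N$ has been replaced by the independent increment $db$. By L\'evy's characterization, $\widetilde W$ is a standard Brownian motion in $\R^{d\times2}$. As $e$ is an adapted unit vector, $\int(d\widetilde W)e$ is a standard Brownian motion in $\R^d$. Thus $z$ solves \eqref{eq:rankone}, and uniqueness in law completes the proof. \qed

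\subsubsection*{Proof of Lemma~\ref{lem:circle}}
The bound exceeds one for $\tau<3/4$, so assume $\tau\geqslant3/4$. Let $h$ be a smooth real function on the circle with $|h|\leqslant1$, and put
\[
f(s,x)\triangleq\E\bigl[h(\psi_\tau)\mid\psi_{\tau-s}=x\bigr],\qquad0\leqslant s\leqslant\tau.
\]
It suffices to prove $\osc f(\tau,\cdot)\leqslant8e^{-\tau}$ for every such $h$. By the Markov property, $|f|\leqslant1$ and $\osc f(s,\cdot)$ is non-increasing in $s$. The function $f$ solves the backward equation
\[
\partial_sf=\partial_x^2f+(ae^{ix}+\bar ae^{-ix})\,\partial_xf,\qquad a=a(s)\triangleq\alpha_{\tau-s}.
\]
The coefficients are smooth in $x$ and continuous in $s$, so all $x$-derivatives of $f$ and $\partial_sf$ are jointly continuous. This justifies differentiating the series below term by term. Writing $f=\sum_{n\in\mathbb Z}f_n(s)e^{inx}$, we have
\[
\dot f_n=-n^2f_n+ia(n-1)f_{n-1}+i\bar a(n+1)f_{n+1}.
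\]

Define
\[
H(s)\triangleq\sum_n|n|\,|f_n|^2,\qquad D(s)\triangleq\sum_n|n|^3|f_n|^2.
\]
Differentiating $H$ and shifting the index in the last sum gives
\[
\dot H=-2D+2\operatorname{Re}\Bigl[i\sum_n\Bigl(|n|(n-1)\,a\bar f_nf_{n-1}+|n-1|\,n\,\bar af_n\bar f_{n-1}\Bigr)\Bigr].
\]
For every integer $n$ we have $|n|(n-1)=|n-1|\,n$. The two terms in each summand are therefore complex conjugates, and the bracket is purely imaginary. Hence, whatever the drift,
\begin{equation}\label{eq:energy}
\dot H=-2D.
\end{equation}

We use \eqref{eq:energy} three times. First, by the inequalities of H\"older and Bessel,
\[
H\leqslant\Bigl(\sum_n|f_n|^2\Bigr)^{2/3}D^{1/3}\leqslant D^{1/3}.
\]
Thus $\dot H\leqslant-2H^3$, which gives $H(s)\leqslant1/(2\sqrt s)$. In particular $H(1/4)\leqslant1$.

Second, $D\geqslant H$, so $H(s)\leqslant e^{-2(s-1/4)}$ for $s\geqslant1/4$.

Third, by the Cauchy--Schwarz inequality,
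\[
(\osc f)^2\leqslant4\Bigl(\sum_{n\neq0}|f_n|\Bigr)^2\leqslant8\Bigl(\sum_{n\geqslant1}n^{-3}\Bigr)D\leqslant10D.
\]
We integrate this over $[\tau-\frac12,\tau]$ and use the monotonicity of the oscillation:
\[
\tfrac12\bigl(\osc f(\tau,\cdot)\bigr)^2\leqslant10\int_{\tau-1/2}^{\tau}D(s)\,ds\leqslant5H(\tau-\tfrac12)\leqslant5e^{-2(\tau-3/4)}.
\]
So $\osc f(\tau,\cdot)\leqslant\sqrt{10}\,e^{3/4}e^{-\tau}\leqslant8e^{-\tau}$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:rankone}}
There is nothing to prove if $z_0=z'_0=0$. Otherwise, start \eqref{eq:Z} at $Z_0=[z_0,z'_0]$. With this same process $Z$, let $\theta$ and $\theta'$ solve \eqref{eq:theta} from $\theta_0=0$ and $\theta'_0=\pi/2$. By Lemma~\ref{lem:ellipse} we may take $z_t=Z_te(\theta_t)$ and $z'_t=Z_te(\theta'_t)$.

Let $\psi=2\theta$ and $\psi'=2\theta'$, taken modulo $2\pi$. Since $e(\theta+\pi)=-e(\theta)$, the matrix $z_tz_t^T$ is a function of $(Z_t,\psi_t)$. The matrix $z'_t(z'_t)^T$ is the same function of $(Z_t,\psi'_t)$. With $G=Z^TZ$, equation \eqref{eq:theta} becomes
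\[
d\psi=\beta\bigl(2G_{12}\cos\psi+(G_{22}-G_{11})\sin\psi\bigr)dt+\sqrt{8/T}\,db,
\]
and $\psi'$ solves the same equation.

Now condition on the whole path of $Z$. This path is a function of $W$, so it is independent of $b$. The coefficients $G_t$ and $T_t>0$ become deterministic continuous functions, and the noise accumulated by time $t$ has variance $2\tau_t$. After the deterministic time change $s=\tau_t$, the equation has the form in Lemma~\ref{lem:circle}. The conditional laws of $\psi_t$ and $\psi'_t$ are therefore within total variation distance $4e^{-\tau_t}$. Averaging over $Z$ and using Lemma~\ref{lem:clock},
\[
\TV\bigl(z_tz_t^T,\,z'_t(z'_t)^T\bigr)\leqslant4\,\E\,e^{-\tau_t}\leqslant6e^{-t/(6R)}.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\subsubsection*{Part (a)}
Let $X$ and $X'$ solve \eqref{eq:langevin} from deterministic matrices $X_0$ and $X'_0$ that differ in at most one column. Permuting the columns preserves both \eqref{eq:langevin} and the product $XX^T$. We may thus assume $X_0=[V_0,z_0]$ and $X'_0=[V_0,z'_0]$.

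Apply Lemma~\ref{lem:deflation} to both starting points. Equation \eqref{eq:V} does not involve the last column, so we can use the same process $V$ for both. This process is a function of $B'$ and is independent of $B''$. Given its path, $z$ and $z'$ solve \eqref{eq:rankone} with
\[
Y_t=Y-2V_tV_t^T\preceq yI_d.
\]
We apply Proposition~\ref{prop:rankone} conditionally on $V$, add the common matrix $V_tV_t^T$, and average over $V$. This yields
\[
\TV\bigl(X_tX_t^T,\,X'_t(X'_t)^T\bigr)\leqslant6e^{-t/(6R)}.
\]

Any two matrices in $\R^{d\times k}$ are joined by $k$ replacements of a single column. By the triangle inequality, the bound $6ke^{-t/(6R)}$ holds for arbitrary $X_0$ and $X'_0$. Finally, integrate $X_0$ over the initial law and $X'_0$ over $\mu$, which is stationary by Theorem~\ref{thm:rev}.

\subsubsection*{Part (b)}
If $X_t$ solves \eqref{eq:langevin}, then so does $X_tQ$ for each fixed $Q\in O(k)$. Hence the law of $X_t$ is invariant, as is $\mu$. For a Borel set $\mathcal A$, let $h(X)$ be the Haar measure of $\{Q\in O(k):XQ\in\mathcal A\}$. Then
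\[
\mathbb P(X_t\in\mathcal A)-\mu(\mathcal A)=\E\,h(X_t)-\E\,h(X_\infty).
\]
The product $XX^T$ determines $X$ up to right multiplication by $O(k)$. So $h$ is a function of $XX^T$ with values in $[0,1]$, and part (a) bounds the right side. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{pf:gap}
\subsubsection*{Part (a)}
Let $g$ be invariant, bounded and Lipschitz, with $\E_\mu g=0$. By Theorem~\ref{thm:rev} and the spectral theorem, there is a finite measure $\rho$ on $[0,\infty)$ with
\[
\E_\mu[g\,P_tg]=\int e^{-ut}\rho(du),\qquad\Var_\mu(g)=\int\rho(du),\qquad\cE(g)=\int u\,\rho(du).
\]
Since $g$ is a function of $XX^T$, Theorem~\ref{thm:main}(a) gives $\|P_tg\|_\infty\leqslant12k\|g\|_\infty e^{-t/(6R)}$. Letting $t\to\infty$ shows that $\rho$ gives no mass to $[0,1/(6R))$. Hence $\cE(g)\geqslant\Var_\mu(g)/(6R)$.

\subsubsection*{Part (b)}
Take $Y=\diag(yI_{k-1},\frac y2I_2,0)$. By the Eckart--Young theorem, $X$ minimizes $U$ exactly when
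\[
XX^T=\diag\Bigl(yI_{k-1},\,\frac y2\,e(\theta)e(\theta)^T,\,0\Bigr)\quad\text{for some }\theta.
\]
As $\beta\to\infty$, the measure $\mu$ concentrates on this compact set. It is also unchanged by rotations of the coordinates $k$ and $k+1$ of $\R^d$. So $XX^T$ converges in law to the matrix above with $\theta$ uniform.

Let $g(X)=(XX^T)_{k,k+1}$, multiplied by a smooth compactly supported function of $\|X\|_F^2$ that equals one near the minimizers. Near the minimizers, $\|\nabla g\|_F^2=(XX^T)_{kk}+(XX^T)_{k+1,k+1}$. It follows that
\[
\Var_\mu(g)\to\frac{y^2}4\,\E[\cos^2\theta\sin^2\theta]=\frac{y^2}{32},\qquad\cE(g)\to\frac y2.
\]
The ratio tends to $y/16$, while $R\to y$. \qed

\subsection{Proof of Theorem~\ref{thm:factor}}\label{pf:factor}
\subsubsection*{Part (a)}
For $k=1$ the function $g$ is invariant and Theorem~\ref{thm:gap}(a) applies, so let $k\geqslant2$. Convolution with an isotropic Gaussian preserves the symmetry of $g$, so we may assume that $g$ is smooth. Let
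\[
\bar g(X)\triangleq\int_{SO(k)}g(XQ)\,dQ,\qquad h\triangleq g-\bar g.
\]
We have $g(XFQ)=g(XFQF)$, and $Q\mapsto FQF$ preserves the Haar measure on $SO(k)$. Hence $\bar g(XF)=\bar g(X)$, and $\bar g$ is invariant. By the invariance of $\mu$ and Jensen's inequality,
\[
\Var_\mu(g)=\Var_\mu(\bar g)+\E_\mu h^2,\qquad\cE(\bar g)\leqslant\cE(g),\qquad\cE(h)\leqslant4\cE(g).
\]
Theorem~\ref{thm:gap}(a) gives $\Var_\mu(\bar g)\leqslant6R\,\cE(g)$. To bound $\E_\mu h^2$, we split according to the size of $s\triangleq\|X\|_F^2/(kR)$.

On $\{s\leqslant2\}$ we use Theorem~\ref{thm:so}. The derivative of $g$ along $X(E_{ab}-E_{ba})$ equals $(X^T\nabla g)_{ab}-(X^T\nabla g)_{ba}$. The sum of the squares over $a<b$ is at most $2\|X\|_F^2\|\nabla g\|_F^2$. Applying the theorem on each orbit and integrating, we get
\begin{equation}\label{eq:inside}
\E_\mu[h^2\mathbf 1_{s\leqslant2}]\leqslant\frac{4kR}{k-1}\,\cE(g)\leqslant8R\,\cE(g).
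\end{equation}

On $\{s>2\}$ we use the confinement of $U$. Let $p=y/R\in[0,1]$, so that $d/(\beta R^2)=(1-p)^2$. Since $\|X^TX\|_F^2\geqslant\|X\|_F^4/k$,
\[
\frac{\ip{\nabla U(X)}{X}-dk}{\beta kR^2}\geqslant s^2-ps-(1-p)^2\geqslant s^2-\max\{s,1\}\geqslant s-3\cdot\mathbf 1_{s\leqslant2}.
\]
Integration by parts gives $\E_\mu[h^2(\ip{\nabla U}{X}-dk)]=2\E_\mu[h\ip{\nabla h}{X}]$. Using $\|X\|_F=\sqrt{kRs}$ and $\beta R^2\geqslant1$, we deduce
\[
\E_\mu[h^2s]-3\E_\mu[h^2\mathbf 1_{s\leqslant2}]\leqslant2\sqrt R\;\E_\mu\bigl[|h|\sqrt s\,\|\nabla h\|_F\bigr]\leqslant\tfrac12\E_\mu[h^2s]+2R\,\cE(h).
\]
Together with \eqref{eq:inside}, this shows
\[
\E_\mu[h^2\mathbf 1_{s>2}]\leqslant\tfrac12\E_\mu[h^2s]\leqslant24R\,\cE(g)+8R\,\cE(g).
\]
The three contributions add up to $(6+8+32)R\,\cE(g)$.

\subsubsection*{Part (b)}
Let the columns of $E\in\R^{d\times k}$ be an orthonormal basis of the range of $Y$. Define
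\[
g(X)\triangleq\operatorname{sign}\det(E^TX)\cdot\min\Bigl\{1,\frac{2\sigma_{\min}(E^TX)}\sigma\Bigr\}.
\]
The least singular value is $1$-Lipschitz and vanishes where the determinant does. So $g$ is $(2/\sigma)$-Lipschitz. Also $g(XF)=-g(X)$, so $\E_\mu g=0$.

Put $\ell(X)=\frac14\|XX^T-Y\|_F^2$ and $\ell_0=\sigma^4/8$. We argue as in \cite{GKZ19}. If $\sigma_{\min}(E^TX)\leqslant\sigma/2$, then some unit vector $v$ in the range of $Y$ has $\|X^Tv\|_2\leqslant\sigma/2$. It follows that $v^T(Y-XX^T)v\geqslant3\sigma^2/4$, and hence $\ell(X)\geqslant9\sigma^4/64\geqslant\ell_0$. Thus $|g|=1$ and $\nabla g=0$ on the open set $\{\ell<\ell_0\}$, and
\[
\Var_\mu(g)\geqslant1-\mu(\ell\geqslant\ell_0),\qquad\cE(g)\leqslant4\sigma^{-2}\mu(\ell\geqslant\ell_0).
\]
It remains to note that for $\beta\geqslant1$,
\[
\mu(\ell\geqslant\ell_0)\leqslant\frac{e^{-(\beta-1)\ell_0}\int e^{-\ell(X)}\,dX}{e^{-\beta\ell_0/2}\,{\rm vol}\{\ell\leqslant\ell_0/2\}}=C'e^{-\beta\sigma^4/16},
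\]
where $C'$ is finite and independent of $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:ula}}\label{pf:ula}
We combine the Girsanov argument of Dalalyan \cite{Dal17} with a truncation. Multiplying $X$ by $\beta^{1/4}$, and both $Y$ and time by $\beta^{1/2}$, reduces the claim to $\beta=1$. In these units set
\[
t=6R\log\frac{24k}\epsilon,\qquad L=\frac{8kR^2t}\epsilon,\qquad K=3L+\|Y\|_2,
\]
\[
n=\Bigl\lceil\frac{8t^2K^2(K^2L+2dk)}{\epsilon^2}\Bigr\rceil,\qquad\eta=\frac tn\leqslant1.
\]
Let $X$ solve \eqref{eq:langevin} from $X_0=0$. Theorem~\ref{thm:main}(b) gives $\TV(X_t,X_\infty)\leqslant\epsilon/4$.

The drift of $S=\|X\|_F^2$ is at most $2yS-2S^2/k+2dk\leqslant ky^2/2+2dk\leqslant2kR^2$. By optional stopping, $X$ reaches the boundary of the ball $\mathcal B=\{\|X\|_F^2\leqslant L\}$ by time $t$ with probability at most $2kR^2t/L=\epsilon/4$.

Let $v$ be $-\nabla U$ composed with the Euclidean projection onto $\mathcal B$. This vector field is $K$-Lipschitz and has norm at most $K\sqrt L$. Let $X^v$ be the diffusion with drift $v$. Let $\widetilde X^v$ be its Euler scheme in continuous time, with the drift frozen on each interval $[j\eta,(j+1)\eta)$. Both start at zero and have noise $\sqrt2\,dB$. By Girsanov's theorem, the relative entropy of the path of $\widetilde X^v$ on $[0,t]$ with respect to that of $X^v$ is
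\[
\frac14\int_0^t\E\bigl\|v(\widetilde X^v_s)-v(\widetilde X^v_{\eta\lfloor s/\eta\rfloor})\bigr\|_F^2\,ds\leqslant\frac{tK^2}4\bigl(\eta^2K^2L+2dk\eta\bigr)\leqslant\frac{\epsilon^2}{32}.
\]
By Pinsker's inequality, the two path laws are within total variation distance $\epsilon/8$.

The processes $X$ and $X^v$ agree until they reach the boundary of $\mathcal B$, so $\TV(X_t,X^v_t)\leqslant\epsilon/4$. Moreover, $\widetilde X^v$ reaches that boundary by time $t$ with probability at most $\epsilon/4+\epsilon/8$. If it does not, it coincides at the grid times with the iteration \eqref{eq:ula} driven by the same increments. So $\TV(\widehat X_n,\widetilde X^v_t)\leqslant3\epsilon/8$. The triangle inequality along $\widehat X_n$, $\widetilde X^v_t$, $X^v_t$, $X_t$, $X_\infty$ gives the total $\frac{3\epsilon}8+\frac\epsilon8+\frac\epsilon4+\frac\epsilon4=\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:bingham}}\label{pf:bingham}
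Let $\beta\geqslant2$ and $Y=I_d+2A/\beta$. Put $G=X^TX$, $\Delta=\|G-I_k\|_F$ and $a=\|A\|_F$. Up to an additive constant,
\[
U(X)=\frac\beta4\Delta^2-\tr(X^TAX).
\]
We first compare the law of the polar factor $Q=XG^{-1/2}$ under $\mu$ with $\nu_A$.

Let $\E_0$ denote expectation under the density proportional to $e^{-\beta\Delta^2/4}$, and let $\mathcal Z(\beta)$ be its normalizing constant. This density is unchanged by left multiplication by $O(d)$. Under it, $Q$ is therefore uniform on ${\rm St}(d,k)$ and independent of $G$. Since $\tr(X^TAX)=\ip{Q^TAQ}{G}$, the law of $Q$ under $\mu$ has density with respect to $\nu_A$ proportional to
\[
\omega(Q)\triangleq\E_0\exp\ip{Q^TAQ}{G-I_k},
\]
where the expectation is over $G$ only. The exponent is at most $a\Delta$ in absolute value.

The inequality $(u-1)^2/4\geqslant u-2$, applied to the eigenvalues of $G$, gives $\Delta^2/4\geqslant\|X\|_F^2-2k$. Hence $\mathcal Z(\beta/2)\leqslant\mathcal Z(1)\leqslant e^{2k}\pi^{dk/2}\leqslant e^{3dk}$. On a cube of side $(\beta dk)^{-1/2}$ centered at a point of ${\rm St}(d,k)$ we have $\Delta\leqslant2/\sqrt\beta$. Hence $\mathcal Z(\beta)\geqslant e^{-1}(\beta dk)^{-dk/2}$. Consequently,
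\begin{equation}\label{eq:moment}
\E_0\,e^{\beta\Delta^2/8}=\frac{\mathcal Z(\beta/2)}{\mathcal Z(\beta)}\leqslant e^{\Lambda},\qquad\Lambda\triangleq4dk+\frac{dk}2\log(\beta dk).
\end{equation}
Now $a\Delta\leqslant\beta^{-1/2}(\beta\Delta^2/8+2a^2)$. By Jensen's inequality and \eqref{eq:moment},
\[
\E_0\,e^{a\Delta}\leqslant e^{\delta},\qquad\delta\triangleq\frac{\Lambda+2a^2}{\sqrt\beta}.
\]
Jensen's inequality also gives $\E_0e^{-a\Delta}\geqslant e^{-\delta}$. Thus $e^{-\delta}\leqslant\omega\leqslant e^\delta$, and the law of $Q$ under $\mu$ is within total variation distance $1-e^{-2\delta}\leqslant2\delta$ of $\nu_A$.

\subsubsection*{Part (a)}
Let $\beta\to\infty$ with $A$ fixed. Then $\delta\to0$ and $R\to1$. For every $r>0$, the bound \eqref{eq:moment} gives
\[
\mu(\Delta>r)\leqslant e^\delta\,\E_0\bigl[e^{a\Delta}\mathbf 1_{\Delta>r}\bigr]\leqslant e^{\delta+\Lambda}\sup_{u>r}e^{au-\beta u^2/8}\to0.
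\]
So $\mu$ converges weakly to $\nu_A$. Let $\chi$ be a smooth function that equals one near $0$ and vanishes on $[1/2,\infty)$. Extend $f$ by $g(X)=f(XG^{-1/2})\chi(\Delta)$, with $g=0$ where $\Delta\geqslant1/2$. This function is smooth, compactly supported and invariant. The polar factor is the nearest-point projection onto ${\rm St}(d,k)$, so $g=f$ and $\nabla g=\nabla f$ on that manifold. The claim follows by passing to the limit in the inequality $\Var_\mu(g)\leqslant6R\,\cE(g)$ of Theorem~\ref{thm:gap}(a).

\subsubsection*{Part (b)}
Choose $\beta={\rm poly}(d,a,1/\epsilon)$ so that $\delta\leqslant\epsilon/4$. Then $\beta\|Y\|_2^2$ is also polynomially bounded. Apply Theorem~\ref{thm:ula} with accuracy $\epsilon/2$. The matrix $\widehat X_n$ has a density, so its polar factor is defined almost surely. Taking polar factors does not increase total variation distance. The total error is therefore at most $\epsilon/2+2\delta\leqslant\epsilon$. \qed

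\end{document}
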